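\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newtheorem{game}{Game}
\newcommand{\T}{\mathtt{T}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\tm}{\theta_{\max}}

\title{Data Plan Competition with Log-Concave Valuations:\\ Pure Equilibria Always Exist for Two Operators\\ and Can Fail for Three or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Gao and Huang studied a three-stage game in which two mobile network operators (MNOs) choose between a traditional and a rollover data mechanism, set prices, and then receive subscriptions. We study this game with general menus of mechanisms and any number of MNOs, assuming that user valuations have a log-concave density on a bounded interval. For two MNOs with heterogeneous service qualities, linear costs and arbitrary compact menus, a pure subgame perfect equilibrium always exists. Alternating best responses, with ties broken toward flexibility, reach one within eight moves. If both MNOs are profitable at an equilibrium, each earns at least as much as when both offer their most flexible mechanisms. For every number of MNOs above two, existence can fail, even with uniform valuations and only the two original mechanisms. Barring ties in effective quality, we also determine which adoption patterns can be equilibria with all MNOs profitable: exactly those in which the MNO of highest effective quality offers rollover. Finally, two examples show that the earlier analysis needs correction. An increasing failure rate does not guarantee a pure price equilibrium, and rollover adoption need not be monotone in cost.
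\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A rollover data plan lets a subscriber carry unused data into the next month. A monopoly mobile network operator (MNO) gains from offering this time flexibility \cite{WGHmono}. Under competition there is a trade-off, because a more flexible plan may resemble the rival's plan more closely and so drive prices down.

Wang, Gao and Huang \cite{WGH} captured this trade-off in a game between two MNOs, each choosing the traditional mechanism $\T$ or the rollover mechanism $\R$. Their main theorem \cite[Theorem 4]{WGH} concerns markets in which both MNOs survive. It states that the equilibrium is $(\R,\T)$, $(\R,\R)$, $(\T,\R)$, or both asymmetric profiles, according to thresholds on cost and quality of service (QoS). Their appendix excludes $(\T,\T)$ and describes how to compute the thresholds. It does not show that the relevant profit differences change sign only once, or that best responses cannot cycle. The oligopoly game is left open.

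Real markets have more than two MNOs. Each also has more than two options, since it can vary the data cap, the rollover period and the order in which data is consumed. This leads to two questions.

\begin{question}\label{q1}
For which menus, and for how many MNOs, is a pure equilibrium guaranteed?
\end{question}

\begin{question}\label{q2}
Which MNOs offer time flexibility at an equilibrium, and do they gain from the option?
\end{question}

\subsection{Solutions and Contributions}

We keep the payoffs and timing of \cite{WGH} and assume a log-concave valuation density on a bounded interval. We say that the MNOs \emph{coexist} if all of them earn positive profit. Our results are as follows.

\begin{itemize}
\item \emph{Duopoly with Arbitrary Menus:} A pure equilibrium exists for any two compact menus, and alternating best responses (ties broken toward flexibility) find one within eight moves. Every coexistence equilibrium is at least as good for each MNO as the profile of maximal flexibility (Theorem~\ref{thm:main}).
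\item \emph{Rollover in a Duopoly:} For the menu $\{\T,\R\}$ and fixed cost-QoS ratios, one threshold on the QoS ratio decides whether $(\T,\R)$ is a coexistence equilibrium. At every coexistence equilibrium, each MNO's profit exceeds its $(\T,\T)$ profit by at least the factor by which rollover raises consumption (Theorem~\ref{thm:two}). A gain for both MNOs was observed numerically in \cite{WGH}.
\item \emph{Oligopoly:} Barring ties in effective QoS, a rollover pattern is a coexistence equilibrium of some market if and only if the strongest MNO adopts rollover (Theorem~\ref{thm:patterns}). For every $N\ge3$, some market with $N$ MNOs has no pure equilibrium (Theorem~\ref{thm:none}).
\item \emph{Limits of the Earlier Analysis:} Our assumption is stronger than the increasing failure rate (IFR) condition of \cite{WGH}, and we give no cost thresholds. Under IFR alone the pricing stage may have no pure equilibrium, and the cost ordering of \cite[Theorem 4]{WGH} can fail even for a log-concave density (Propositions~\ref{prop:ifr} and~\ref{prop:cost}).
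\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:III}--\ref{sec:I} solve the three stages backward. Section~\ref{sec:ex} contains the examples and Section~\ref{sec:end} concludes. Most proofs are in the appendices.

\section{Related Literature}\label{sec:lit}

Time-flexible plans of a monopoly MNO are studied in \cite{WGHmono,Wei}. Wang and Duan \cite{WD} analyze when competing providers launch such plans, with the tariff held fixed. The work closest to ours is \cite{WGH}. The model and the reduction of prices to threshold user types come from that paper.

The model is one of vertical differentiation, with the preferences of Mussa and Rosen \cite{MR} and the quality-then-price timing of Shaked and Sutton \cite{SS}. Caplin and Nalebuff \cite{CN} showed how log-concavity yields price equilibria, and Lemma~\ref{lem:markup} uses their method. The duopoly price game with a log-concave density is also solved in \cite{IGTR}. Bonnisseau and Lahmandi-Ayed \cite{BL} gave an example in which a non-uniform distribution admits no price equilibrium.

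For the quality stage, the most general existence theorem that we know is due to Benassi, Chirco and Colombo \cite{BCC}. It covers all log-concave densities and some others, for two identical firms that choose from a continuum of qualities. Our firms have different costs and different menus, which may be discrete. These differences matter: in the Hotelling location game, cost asymmetry alone can destroy pure equilibria \cite{Ziss}. Our key comparison (Lemma~\ref{lem:role}) is related in spirit to the high-quality advantage of Lehmann-Grube \cite{LG}. It compares one firm in two roles, rather than two firms in one market.

\begin{table}[h]
\centering
\caption{Comparison with the closest work.}
\begin{tabular}{lccc}
\toprule
Literature & Firms & Asymmetric costs & Menus\\
\midrule
\cite{BCC} & 2 & no & common continuum\\
\cite{WGH} & 2 & yes & $\{\T,\R\}$\\
Theorem~\ref{thm:main} & 2 & yes & any compact sets\\
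Theorems~\ref{thm:patterns} and~\ref{thm:none} & $N$ & yes & $\{\T,\R\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

There are $N$ MNOs and a unit mass of users. The MNOs choose mechanisms simultaneously in Stage~I and prices simultaneously in Stage~II. In Stage~III each user joins at most one MNO.

\subsection{Users' Payoffs}

A user's type is his valuation $\theta\in[0,\tm]$ for a unit of data, where $\tm<\infty$. Types have density $h$ and distribution function $H$. Write $S=1-H$ and $M=S/h$.

\begin{assumption}\label{ass}
The density $h$ is positive and log-concave on $(0,\tm)$.
\end{assumption}

This assumption is in force everywhere except in Proposition~\ref{prop:ifr}. It covers the uniform and truncated normal distributions, and truncations of the gamma distribution used in the simulations of \cite{WGH}. It implies that $h$ extends continuously to $[0,\tm]$ and that $M$ is nonincreasing.

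MNO-$n$ has QoS $\rho_n>0$. A mechanism $\kappa$ induces an expected monthly consumption $V_\kappa>0$, which is larger for more flexible mechanisms. We call $q_n=\rho_nV_{\kappa_n}$ the \emph{effective QoS} of MNO-$n$, and we call an MNO \emph{stronger} if its effective QoS is higher.

Let $P_n$ be a subscriber's expected payment, that is, the subscription fee plus the expected overage charge. As in \cite{WGH}, neither $V_\kappa$ nor $P_n$ depends on $\theta$. A type-$\theta$ subscriber of MNO-$n$ obtains
\[
q_n\theta-P_n=q_n(\theta-\sigma_n),
\]
where $\sigma_n=P_n/q_n$ is the \emph{threshold} of MNO-$n$. Not subscribing gives zero.

\subsection{MNOs' Profits and Menus}

MNO-$n$ pays $c_n\ge0$ per unit of data consumed. Its cost-QoS ratio is $\psi_n=c_n/\rho_n$, and as in \cite{WGH} we assume $\psi_n<\tm$. With market share $D_n$, its profit is
\[
W_n=m_nD_n,\qquad\text{where } m_n=q_n(\sigma_n-\psi_n)\text{ is its \emph{markup}.}
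\]

We identify a mechanism with the effective QoS that it produces. The \emph{menu} of MNO-$n$ is then a nonempty compact set $\mathcal Q_n\subset(0,\infty)$, and $\bar q_n=\max\mathcal Q_n$ is its most flexible mechanism. The \emph{standard menu} is $\{\rho_nV_\T,\rho_nV_\R\}$, with $\lambda=V_\R/V_\T>1$.

For $N=2$, users facing identical offers go to the MNO with the smaller $\psi_n$, and split evenly if $\psi_1=\psi_2$. For $N\ge3$ we exclude ties by taking the menus to be pairwise disjoint.

\section{User Subscription in Stage III}\label{sec:III}

Each user picks the highest of the lines $q_n(\theta-\sigma_n)$ and $0$. When the $q_n$ are distinct, each MNO therefore serves an interval of types, possibly empty, and stronger MNOs serve higher types.

Consider a duopoly with $x=q_n/q_j<1$, and put $k=x/(1-x)$. If $\sigma_j\le\sigma_n$, the weaker MNO-$n$ has zero share. Otherwise it serves the types from $\sigma_n$ up to the neutral type
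\begin{equation}\label{eq:t}
t=\sigma_j+k(\sigma_j-\sigma_n),
\end{equation}
and MNO-$j$ serves the types above $t$, if any. Equivalently, MNO-$j$ serves $[\tau,\tm]$ by setting its threshold to $\tau-x(\tau-\sigma_n)^+$. Its best-response profit is thus $q_j\Gamma_j(\sigma_n,x)$, where
\[
\Gamma_j(\sigma,x)=\max_{0\le\tau\le\tm}\big[\tau-\psi_j-x(\tau-\sigma)^+\big]S(\tau).
\]
This function is continuous, nondecreasing in $\sigma$, and nonincreasing in $x\in(0,1]$.

\section{MNOs' Pricing Competition in Stage II}\label{sec:II}

\begin{game}[Pricing]\label{g1}
Given $(q_1,\dots,q_N)$, each MNO-$n$ chooses $\sigma_n\in[\psi_n,\tm]$ and receives $W_n$.
\end{game}

A \emph{price equilibrium} is a pure Nash equilibrium of Game~\ref{g1}.

\subsection{Equilibrium Analysis for $N$ MNOs}

Suppose that $q_1>\dots>q_N>q_{N+1}=0$. Put $\Delta_n=q_n-q_{n+1}$ and $1/\Delta_0=0$, and define
\[
G_n(a,b)=\frac{H(b)-H(a)}{h(a)/\Delta_n+h(b)/\Delta_{n-1}},\qquad 0\le a<b\le\tm .
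\]

\begin{lemma}[Markup Condition]\label{lem:markup}
\leavevmode
\begin{enumerate}
\item A price equilibrium exists.
\item If MNO-$n$ serves $[a,b]$ with $a<b$ at a price equilibrium, then $m_n\ge G_n(a,b)>0$.
\item A price profile with all shares positive is an equilibrium if and only if $m_n=G_n(a,b)$ for every MNO-$n$ and its interval $[a,b]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Comparison]\label{lem:comp}
Suppose that the MNOs coexist at some price equilibrium.
\begin{enumerate}
\item This is the only price equilibrium.
\item If $N\ge2$ and $q_1$ is increased, then $W_1/q_1$ is strictly larger at every price equilibrium of the new game.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:price}.

\subsection{Duopoly Profits}

Let $N=2$, and let $x\in(0,1]$ be the ratio of the lower to the higher effective QoS. Write $w_n^+(x)$ for the equilibrium value of $W_n/q_n$ when MNO-$n$ is the stronger, and $w_n^-(x)$ when it is the weaker. We compare both with the benchmark
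\[
g_n(x)=\Gamma_n(\bar\psi,x),\qquad \bar\psi=\max\{\psi_1,\psi_2\}.
\]
Put $B_n=g_n(1)$. If $j$ is the rival of $n$, then $B_n=\max_{\sigma\le\psi_j}(\sigma-\psi_n)S(\sigma)$ when $\psi_n<\psi_j$, and $B_n=0$ otherwise. This is the Bertrand profit per unit of effective QoS.

\begin{lemma}[Duopoly Profits]\label{lem:duo}
Price equilibria exist and all give the same profits, so $w_n^\pm$ are well defined. These functions are upper semicontinuous on $(0,1]$, and $w_n^\pm(1)=B_n$. Moreover:
\begin{enumerate}
\item $w_n^+$ is nonincreasing. In particular, $w_n^+\ge B_n$.
\item If $w_n^-(x)>B_n$, then the MNOs coexist, the threshold of MNO-$n$ exceeds $\bar\psi$, and $w_n^-(x')>w_n^-(x)$ for all $x'<x$.
\item $w_n^-(x)\le g_n(x)$ for all $x$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:duo}. Part (c) says that the weaker MNO would do at least as well in the stronger role against a rival with threshold $\bar\psi$. It follows that the two MNOs cannot both prefer the weaker role.

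\begin{lemma}[Role Comparison]\label{lem:role}
There are no $x,x'\in(0,1]$ such that both $w_1^-(x')>w_1^+(x)$ and $w_2^-(x)>w_2^+(x')$.
\end{lemma}

\begin{proof}
Suppose that both hold. Then $w_2^-(x)>B_2$. By Lemma~\ref{lem:duo}(b), the threshold of MNO-2 as the weaker MNO at ratio $x$ exceeds $\bar\psi$. Hence $w_1^+(x)\ge g_1(x)$, and Lemma~\ref{lem:duo}(c) gives
\[
g_1(x')\ge w_1^-(x')>w_1^+(x)\ge g_1(x).
\]
Since $g_1$ is nonincreasing, $x'<x$. Exchanging the MNOs gives $x<x'$, a contradiction.
\end{proof}

\section{MNOs' Data Mechanism Selection in Stage I}\label{sec:I}

\begin{game}[Mechanism Selection]\label{g2}
Each MNO-$n$ chooses $q_n\in\mathcal Q_n$ and receives its profit at a price equilibrium of the resulting Game~\ref{g1}.
\end{game}

An \emph{equilibrium} now means a pure Nash equilibrium of Game~\ref{g2}, that is, the Stage~I outcome of a pure subgame perfect equilibrium. For $N\ge3$ the payoffs may depend on which price equilibria are selected. Our results hold for every selection.

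\subsection{Duopoly with Arbitrary Menus}

Let $r_n(u)$ be the largest best response of MNO-$n$ to a rival with effective QoS $u$. It exists because the menu is compact and the profit is upper semicontinuous.

\begin{theorem}\label{thm:main}
Let $N=2$ and let Assumption~\ref{ass} hold. For any compact menus, any QoS levels and any $\psi_1,\psi_2\in[0,\tm)$:
\begin{enumerate}
\item At least one of the profiles $(\bar q_1,r_2(\bar q_1))$ and $(r_1(\bar q_2),\bar q_2)$ is an equilibrium.
\item From any initial profile, if the MNOs take turns playing $r_n$, they reach such an equilibrium within eight moves in total.
\item At every coexistence equilibrium, the stronger MNO uses its most flexible mechanism, and each MNO earns at least its profit at $(\bar q_1,\bar q_2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By (c), the two profiles in (a) are the only possible coexistence equilibria, apart from ties in the weaker MNO's best response. This is so however large the menus are.

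\subsection{Duopoly with the Standard Menu}

For the game of \cite{WGH}, Lemma~\ref{lem:role} gives a sharper description. Let $\xi=\rho_2/\rho_1\in(0,1]$ and
\[
\delta(\xi)=\lambda w_2^-(\xi)-w_2^-(\xi/\lambda).
\]
Then $\rho_2V_\T\,\delta(\xi)$ is the gain of MNO-2 from adopting rollover when MNO-1 offers it.

\begin{theorem}\label{thm:two}
Let $N=2$ with the standard menu. Fix $\lambda,\psi_1,\psi_2$ and a density satisfying Assumption~\ref{ass}. There is a threshold $\xi^*\in[1/\lambda,1]$ such that:
\begin{enumerate}
\item For every $\xi$, $(\T,\T)$ is not a coexistence equilibrium, and $(\R,\T)$ is an equilibrium if and only if $\delta(\xi)\le0$.
\item For $\xi<\xi^*$, $(\T,\R)$ is not a coexistence equilibrium, and $(\R,\R)$ is an equilibrium if and only if $\delta(\xi)\ge0$.
\item For $\xi>\xi^*$, $(\T,\R)$ is a coexistence equilibrium and $(\R,\R)$ is not an equilibrium.
\item At every coexistence equilibrium, $W_n\ge\lambda W_n(\T,\T)$ for $n=1,2$.
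\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:main}. The factor $\lambda$ in (d) is attained whenever $(\R,\R)$ is the equilibrium.

\subsection{Oligopoly}

With more MNOs, the strongest one still chooses maximal flexibility. Nothing else can be said about the adoption pattern in general.

\begin{theorem}\label{thm:patterns}
Let $N\ge2$ and let Assumption~\ref{ass} hold, with pairwise disjoint menus if $N\ge3$.
\begin{enumerate}
\item At every coexistence equilibrium, the strongest MNO uses its most flexible mechanism.
\item Fix $h$, $V_\T<V_\R$, and any $\boldsymbol\kappa\in\{\T,\R\}^N$ with $\kappa_1=\R$. There are QoS levels and costs such that, with the standard menu, $q_1>\dots>q_N$ at every profile, $\boldsymbol\kappa$ is the unique equilibrium, and the MNOs coexist at $\boldsymbol\kappa$.
\end{enumerate}
\end{theorem}

The existence guarantee of Theorem~\ref{thm:main}, however, stops at two MNOs.

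\begin{theorem}\label{thm:none}
For every $N\ge3$ there is a market with uniform valuations and the standard menu in which every pricing subgame has a pure equilibrium, but Game~\ref{g2} has none.
\end{theorem}

Both proofs are in Appendix~\ref{app:oligo}. Theorems~\ref{thm:main}(a) and~\ref{thm:none} answer Question~\ref{q1}. Theorem~\ref{thm:patterns} answers the first part of Question~\ref{q2}, and Theorem~\ref{thm:two}(d) answers the second part for a duopoly.

\section{Numerical Examples}\label{sec:ex}

\subsection{Three MNOs without an Equilibrium}\label{sec:three}

Let $\theta$ be uniform on $[0,2280]$, and take
\[
(V_\T,V_\R)=(20,21),\qquad(\rho_1,\rho_2,\rho_3)=(60,15,14),\qquad(\psi_1,\psi_2,\psi_3)=(0,960,959).
\]
Rollover is strictly dominant for MNO-1. Table~\ref{tab} shows the remaining game, as derived in Appendix~\ref{app:oligo}. MNO-2 wants to use the same mechanism as MNO-3, while MNO-3 wants to use a different one. Each row therefore leads to the next, and the last leads to the first.

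\begin{table}[h]
\centering
\caption{The cycle when $\kappa_1=\R$. Profits are multiplied by $2280$ and rounded. Here $k=q_3/\Delta_2$, $\ell=q_2/\Delta_1$ and $\mu=\sigma_2-\psi_2$.}\label{tab}
\begin{tabular}{ccccrrc}
\toprule
$(\kappa_2,\kappa_3)$ & $k$ & $\ell$ & $\mu$ & $W_2$ & $W_3$ & Gains by switching\\
\midrule
$(\T,\T)$ & 14 & $5/16$ & $736/751$ & 4412.1 & 4116.5 & MNO-3\\
$(\T,\R)$ & 49 & $5/16$ & $16/221$ & 79.1 & 4226.4 & MNO-2\\
$(\R,\R)$ & 14 & $1/3$ & $26/47$ & 1478.1 & 2659.7 & MNO-3\\
$(\R,\T)$ & 8 & $1/3$ & $32/29$ & 3579.7 & 2787.4 & MNO-2\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Impact of the Valuation Distribution}

The next two examples, proved in Appendix~\ref{app:ex}, explain where our statements depart from \cite{WGH}. The first shows that Assumption~\ref{ass} cannot be weakened to IFR.

\begin{proposition}\label{prop:ifr}
Let $h=2/3$ on $[0,1/2]$ and $h=4/3$ on $(1/2,1]$. This density is nondecreasing and hence IFR. For two MNOs with zero costs and $q_1\ne q_2$, Game~\ref{g1} has no pure equilibrium.
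\end{proposition}

In each regime of \cite[Theorem 4]{WGH} that contains $(\R,\R)$, this profile occurs below a threshold on $c_2$ and $(\R,\T)$ occurs above it. The order can be reversed.

\begin{proposition}\label{prop:cost}
Let $h$ be constant on $[0,12]$ and decrease linearly to zero on $[12,40]$. Take the standard menu with $\rho_2=\rho_1/2$ and $\psi_1=2$. There are $\psi'<3<\psi''$ and $\lambda>1$ such that the unique equilibrium is $(\R,\T)$ when $\psi_2=\psi'$ and $(\R,\R)$ when $\psi_2=\psi''$. The MNOs coexist in both cases.
\end{proposition}

\section{Conclusions and Future Work}\label{sec:end}

Under log-concave valuations, two MNOs always have a pure equilibrium in the choice of time flexibility, for any compact menus. The reason is that they cannot both prefer the weaker role. Three MNOs can cycle, and the only general restriction on a coexistence equilibrium with the standard menu is that the strongest MNO offers rollover.

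Two questions remain. Our cycle uses unequal cost-QoS ratios, and we do not know whether three MNOs with equal ratios always have a pure equilibrium. We also do not know whether Theorem~\ref{thm:main} holds under IFR when prices may be randomized.

\appendix

\section{Price Equilibria with $N$ MNOs}\label{app:price}

We use two classical results. Marginals of log-concave functions are log-concave \cite{Pre}. A game with compact intervals as strategy sets, and with continuous payoffs that are quasi-concave in the player's own strategy, has a pure equilibrium \cite{Deb}.

\begin{proof}[Proof of Lemma~\ref{lem:markup}]
(a) Shares are continuous in the thresholds because the $q_n$ are distinct. Given the rivals' prices, the pairs $(\theta,m_n)$ for which MNO-$n$ is a best choice of type $\theta$ form a convex set. Hence $D_n$, and therefore $W_n$, is log-concave in $m_n$. So an equilibrium exists.

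(b) At $\theta\in[a,b]$, MNO-$n$ leads every weaker MNO and the outside option by at least $\Delta_n(\theta-a)$. It leads every stronger MNO by at least $\Delta_{n-1}(b-\theta)$. After raising its markup by a small $\varepsilon$, it therefore keeps $(a+\varepsilon/\Delta_n,\,b-\varepsilon/\Delta_{n-1})$. This deviation is not profitable, so letting $\varepsilon\downarrow0$ gives
\[
H(b)-H(a)\le m_n\big[h(a)/\Delta_n+h(b)/\Delta_{n-1}\big].
\]

(c) When all shares are positive, small changes in a positive markup move the endpoints at exactly these rates. Thus $m_n=G_n(a,b)$ is the first-order condition. It is necessary because $m_n>0$ by (b), and sufficient by log-concavity.
\end{proof}

The function $G_n$ has the following monotonicity property:
\begin{equation}\label{eq:mono}
G_n(a,b)\text{ does not decrease when $[a,b]$ is enlarged or the gaps $\Delta_n,\Delta_{n-1}$ grow.}
\end{equation}
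The claim about the gaps is clear. For the interval, put $D=H(b)-H(a)$ and write
\[
\frac{D}{h(a)}=\int_0^{b-a}\frac{h(a+v)}{h(a)}\,dv,\qquad
\frac{D}{h(b)}=\int_0^{b-a}\frac{h(b-v)}{h(b)}\,dv .
\]
By log-concavity, neither integral decreases when $a$ falls or $b$ rises. The cases $a=0$ and $b=\tm$ follow by taking limits.

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $m$ be the markups at the coexistence equilibrium.

(a) Let $m'$ be any price equilibrium. Suppose that $\max_n(m_n-m_n')>0$, and let $n$ attain the maximum. No rival has cut its price by more than MNO-$n$ has, so the interval of MNO-$n$ under $m'$ contains its interval under $m$. Lemma~\ref{lem:markup}(b,c) and \eqref{eq:mono} give $m_n'\ge m_n$, a contradiction. We call this the \emph{largest-cut argument}.

Thus $m'\ge m$. Against $m'$, each MNO could earn a positive profit by charging $m_n$, so the MNOs coexist at $m'$. By symmetry, $m\ge m'$.

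(b) Primes now refer to a price equilibrium with $q_1'>q_1$. Let $t$ and $t'$ be the lowest types served by MNO-1, with $t'=\tm$ if it has zero share. Suppose that $W_1'/q_1'\le W_1/q_1$. If $t'\le t$, Lemma~\ref{lem:markup} gives
\[
W_1'/q_1'\ge(1-q_2/q_1')M(t')S(t')>(1-q_2/q_1)M(t)S(t)=W_1/q_1 .
\]
So $t'>t$, and MNO-1 takes none of its rivals' former subscribers. No gap has decreased. The largest-cut argument applied to MNOs $2,\dots,N$ therefore gives $m_n'\ge m_n$ for all $n\ge2$.

Hence no rival offers type $t$ more than $u=q_2(t-\sigma_2)>0$. MNO-1 can serve all of $[t,\tm]$ with the threshold $t-u/q_1'$, which exceeds $t-u/q_1=\sigma_1$. This gives $W_1'/q_1'>W_1/q_1$, a contradiction.
\end{proof}

We also use a standard \emph{limit property}: when payoffs converge uniformly to continuous payoffs, every limit of price equilibria is a price equilibrium. By Lemmas~\ref{lem:markup}(a) and~\ref{lem:comp}(a), a coexistence price equilibrium therefore persists, and moves continuously, under small changes of the $q_n$ and $\psi_n$.

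\section{Duopoly Profits}\label{app:duo}

Let MNO-$n$ be the weaker and MNO-$j$ the stronger MNO. At a coexistence price equilibrium, write $\sigma=\sigma_n$ and let $t$ be the neutral type. By \eqref{eq:t}, the conditions of Lemma~\ref{lem:markup}(c) become
\begin{align}
t&=\psi_j+M(t)-k(\sigma-\psi_j),\label{eq:E1}\\
\sigma-\psi_n&=\frac{H(t)-H(\sigma)}{h(\sigma)+kh(t)}.\label{eq:E2}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:duo}]
\emph{Profits are unique.} The case $x=1$ is Bertrand competition. There is an equilibrium in which the MNO with the larger ratio sets the threshold $\bar\psi$ and the other best responds. At any equilibrium, undercutting forces the lower threshold to be at most $\bar\psi$. An MNO with a strictly smaller ratio wins all subscribers with any threshold up to $\bar\psi$. So the normalized profits are $B_1$ and $B_2$.

Let $x<1$. If there is a coexistence equilibrium, Lemma~\ref{lem:comp}(a) applies. Otherwise, take any price equilibrium. Some MNO has a positive share, since an empty market invites entry. By Lemma~\ref{lem:markup}(b) exactly one does, say MNO-$i$, and its profit is positive. Its rival $i'$ would have zero share even at $\sigma_{i'}=\psi_{i'}$, for otherwise a small markup would be profitable.

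Let $E$ be the set of thresholds of MNO-$i$ that leave zero share to a rival pricing at cost. Every $s\in E$ satisfies $s\le\psi_{i'}$ and earns $q_i(s-\psi_i)S(s)$ against any rival price. Hence $\psi_i<\psi_{i'}$, which identifies $i$, and $W_i/q_i=\max_{s\in E}(s-\psi_i)S(s)$. If MNO-$i$ is the stronger, then $E=[\psi_i,\psi_{i'}]$. Since $B_{i'}=0$, we obtain
\begin{equation}\label{eq:noco}
w_j^+(x)=B_j\quad\text{and}\quad w_n^-(x)\le B_n\qquad\text{whenever the MNOs do not coexist.}
\end{equation}

(a) For $x<1$ we have $w_j^+(x)=\Gamma_j(\sigma_n,x)\ge\Gamma_j(\psi_n,1)=B_j$. Let $x'<x$. If the MNOs coexist at $x$, then $w_j^+(x')>w_j^+(x)$ by Lemma~\ref{lem:comp}(b). Otherwise $w_j^+(x')\ge B_j=w_j^+(x)$.

(b) By \eqref{eq:noco} the MNOs coexist, so $\sigma>\psi_n$. If $\sigma\le\psi_j$, then $w_n^-(x)\le(\sigma-\psi_n)S(\sigma)\le B_n$. Hence $\sigma>\bar\psi$.

Let $x'<x$. Then $w_j^+(x')>w_j^+(x)\ge B_j$, so the MNOs also coexist at $x'$. Denote the values there by $\sigma'$, $t'$ and $k'<k$. If MNO-$n$ deviates from $\sigma'$ to $\sigma$, the neutral type becomes $\hat t=t'+k'(\sigma'-\sigma)$. It suffices to show that $\hat t>t$, because the deviation then earns more than $w_n^-(x)$ per unit of effective QoS.

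Suppose first that $t'\ge t$. If $\sigma'\le\sigma$, the right side of \eqref{eq:E2} would be strictly larger at $x'$, by \eqref{eq:mono} and $k'<k$, while the left side would not. So $\sigma'>\sigma$ and $\hat t>t$. If instead $t'<t$, then \eqref{eq:E1} gives
\[
\hat t=\psi_j+M(t')-k'(\sigma-\psi_j)>\psi_j+M(t)-k(\sigma-\psi_j)=t .
\]

(c) Since $g_n(x)\ge B_n$, we may assume that $w_n^-(x)>B_n$, so that (b) applies. Put $d=t-\sigma$, $L=M(t)$ and $D=H(t)-H(\sigma)$. Equation \eqref{eq:E1} reads $(1+k)(\sigma-\psi_j)=L-d$. Thus
\begin{equation}\label{eq:gap}
0<\sigma-\bar\psi\le(1-x)(L-d).
\end{equation}
On $[\sigma,t]$ we have $h=S/M\le S(\sigma)/L$. With $e=\min\{d,L-d\}$ and $\tau=\sigma+e$, this gives
\[
D\le S(\sigma)\,\frac dL,\qquad S(\tau)\ge S(\sigma)\,\frac{L-e}{L}.
\]
Now $L-e\ge d$ and $e(L-e)=d(L-d)$. Therefore $S(\tau)\ge D$ and $eS(\tau)\ge(L-d)D$. Using $\tau-\bar\psi\ge e$ and then \eqref{eq:gap},
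\begin{align*}
g_n(x)&\ge\big[(1-x)(\tau-\bar\psi)+\bar\psi-\psi_n\big]S(\tau)\\
&\ge\big[(1-x)(L-d)+\bar\psi-\psi_n\big]D\ \ge\ (\sigma-\psi_n)D=w_n^-(x).
\end{align*}

\emph{Semicontinuity.} On $(0,1)$, continuity follows from the limit property and the uniqueness of profits. As $x\to1$, we have $w_n^-(x)\le g_n(x)\to B_n$. For the stronger MNO, either $w_j^+(x)=B_j$, or the MNOs coexist and
\[
w_j^+(x)\le\sigma_j-\psi_j\le\min\{t,(1-x)M(t)\}.
\]
The last bound tends to zero uniformly in $t$, because $M$ is nonincreasing and finite on $(0,\tm)$.
\end{proof}

\section{Duopoly Mechanism Selection}\label{app:main}

Lemma~\ref{lem:duo}(a) has the following consequence.

\medskip\noindent
$(*)$ \emph{On the region $q_n\ge q_j$, the profit $q_nw_n^+(q_j/q_n)$ is nonincreasing in $q_j$ and nondecreasing in $q_n$. It is strictly increasing in $q_n$ where it is positive.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
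Label the MNOs so that $\bar q_1\ge\bar q_2$. We write profiles as $(z,y)\in\mathcal Q_1\times\mathcal Q_2$. Let $v_n(u)$ be the best-response profit of MNO-$n$ against $u$. Say that MNO-$n$ \emph{retreats from} $u$ if $r_n(u)\ne\bar q_n$, that is, if $\bar q_n$ is not a best response to $u$.

\medskip
\emph{Step 1. If MNO-$n$ retreats from $u\le\bar q_n$, then $r_n(u)<u$, $v_n(u')\ge v_n(u)$ for all $u'\ge u$, and MNO-$n$ retreats from every $u'\in[u,\bar q_n]$.}

The first claim follows from $(*)$. With $q=r_n(u)$ we then have
\[
qw_n^-(q/u)>\bar q_nw_n^+(u/\bar q_n)\ge\bar q_nB_n,
\]
so $w_n^-(q/u)>B_n$. By Lemma~\ref{lem:duo}(b), the choice $q$ earns at least as much against $u'$ as against $u$. By $(*)$, the choice $\bar q_n$ earns no more against $u'\in[u,\bar q_n]$ than against $u$.

\medskip
\emph{Step 2. Let $(z_0,y_0)$ be a profile such that $z=r_1(y_0)\le z_0$ and $y=r_2(z_0)\le y_0$. Then MNO-1 does not retreat from $y$, or MNO-2 does not retreat from $z$.}

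Suppose that both retreat. Since $y\le y_0\le\bar q_1$, Step 1 shows that MNO-1 retreats from $y_0$, so $z<y_0\le\bar q_2$. Step 1 now applies to both MNOs and gives
\[
W_1(z,y_0)=v_1(y_0)\ge v_1(y)>W_1(\bar q_1,y),\qquad
W_2(z_0,y)=v_2(z_0)\ge v_2(z)>W_2(z,\bar q_2).
\]
If $y\ge z_0$, the second chain contradicts $(*)$. So $y<z_0$. Dividing by the effective QoS levels and using Lemma~\ref{lem:duo}(a),
\[
w_1^-(z/y_0)>w_1^+(y/\bar q_1)\ge w_1^+(y/z_0),\qquad
w_2^-(y/z_0)>w_2^+(z/\bar q_2)\ge w_2^+(z/y_0).
\]
This contradicts Lemma~\ref{lem:role}.

\medskip
(a) Put $z^*=r_1(\bar q_2)$ and $y^*=r_2(\bar q_1)$. Apply Step 2 at $(\bar q_1,\bar q_2)$. If MNO-1 does not retreat from $y^*$, then $(\bar q_1,y^*)$ is an equilibrium. Otherwise MNO-2 does not retreat from $z^*$, and $(z^*,\bar q_2)$ is an equilibrium.

\medskip
(b) Suppose that MNO-1 has just played $\bar q_1$. MNO-2 answers $y^*$, and play stops unless MNO-1 retreats. If it does, Step 2 at $(\bar q_1,y^*)$ shows that MNO-2 answers $\bar q_2$. MNO-1 then plays $z^*$, and play stops by the proof of (a). So at most four further moves are needed.

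Suppose that MNO-2 has just played $\bar q_2$. MNO-1 answers $z^*$. If $z^*=\bar q_1$, the previous case applies. Otherwise play stops unless MNO-2 retreats. If it does, Step 2 at $(z^*,\bar q_2)$ shows that MNO-1 answers $\bar q_1$. MNO-2 then plays $y^*$, and play stops by the proof of (a). So at most five further moves are needed.

From an arbitrary start, MNO-1 plays some $z=r_1(y_0)$ by move 2. If $z\ne\bar q_1$, then $z<y_0$ by Step 1. MNO-2 then plays $\bar q_2$ by move 3, or retreats to some $y<z$. In the latter case, Step 2 at $(z,y_0)$ shows that MNO-1 plays $\bar q_1$ by move 4. The total is at most $\max\{2+4,\,3+5,\,4+4\}=8$.

\medskip
(c) Let $(z,y)$ be a coexistence equilibrium. Then $z\ne y$, because $B_1B_2=0$. By $(*)$, the stronger MNO uses its most flexible mechanism. Also $W_1(z,y)\ge W_1(\bar q_1,y)\ge W_1(\bar q_1,\bar q_2)$.

If $z>y$, then $z=\bar q_1$, and the bound for MNO-2 is its equilibrium condition. If $z<y$, then $y=\bar q_2$ and $zw_1^-(z/\bar q_2)\ge\bar q_1w_1^+(\bar q_2/\bar q_1)$. The left side is positive and $z<\bar q_1$, so $w_1^-(z/\bar q_2)>w_1^+(\bar q_2/\bar q_1)$. Lemma~\ref{lem:role} gives $w_2^+(z/\bar q_2)\ge w_2^-(\bar q_2/\bar q_1)$, which is the bound for MNO-2.
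\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By $(*)$, $W_1(\R,\T)\ge W_1(\T,\T)$, strictly if the latter is positive. This gives (a). Part (d) follows from Theorem~\ref{thm:main}(c), since $W_n(\R,\R)=\lambda W_n(\T,\T)$.

Let $\Xi$ be the set of $\xi\in(0,1]$ for which $W_1(\T,\R)>0$ and $W_1(\T,\R)\ge W_1(\R,\R)$. Put $\xi^*=\inf\Xi$, or $\xi^*=1$ if $\Xi$ is empty. For $\xi\notin\Xi$, rollover is a best response of MNO-1 to $\R$, and $(\T,\R)$ is not a coexistence equilibrium. This gives (b).

Let $\xi\in\Xi$. By $(*)$, MNO-1 is strictly weaker at $(\T,\R)$. So $\xi>1/\lambda$ and
\begin{equation}\label{eq:flip}
w_1^-\big(1/(\lambda\xi)\big)\ge\lambda w_1^+(\xi).
\end{equation}
The left side is positive, so it exceeds $w_1^+(\xi)\ge B_1$. By Lemma~\ref{lem:duo}(a,b), inequality \eqref{eq:flip} is strict at every larger $\xi$, and the MNOs coexist at $(\T,\R)$ there. For such $\xi$, Lemma~\ref{lem:role} gives $w_2^+(1/(\lambda\xi))\ge w_2^-(\xi)$, so $W_2(\T,\R)\ge W_2(\T,\T)$. This gives (c).
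\end{proof}

\section{Oligopoly Mechanism Selection}\label{app:oligo}

With the standard menu, call a unilateral switch \emph{surely profitable} if it strictly raises the MNO's profit for every choice of price equilibria at the two profiles. Define \emph{surely unprofitable} in the same way.

Suppose that we add to a market without ties a newcomer with QoS $\rho\to0$ and any cost-QoS ratio in $[0,\tm)$. It offers each user at most $\rho V_\R\tm$, so it changes the other MNOs' shares by $O(\rho)$, uniformly over all prices. By the limit property, their equilibrium thresholds approach the compact set of price equilibria of the original market. Hence, for small $\rho$, all surely profitable and surely unprofitable switches remain so, whatever the newcomer's cost and mechanism.

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
Part (a) follows from Lemma~\ref{lem:comp}(b).

For (b), we add MNOs one at a time, each weaker than all earlier ones at every profile. We maintain two properties. At the target profile, the MNOs coexist and every switch is surely unprofitable. At every other profile, some switch is surely profitable. Both hold for a single MNO with $\kappa_1=\R$, whose profit is positive and proportional to $q_1$.

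Suppose that they hold for $n$ MNOs, and let these MNOs play the target profile. Let $\sigma^\circ\in(0,\tm)$ be the equilibrium threshold of MNO-$n$, which is the lowest threshold. Add a newcomer with small QoS $\rho$ and cost-QoS ratio $\psi$. The incumbents keep positive profits, and their thresholds move little, uniformly in $\psi$. It remains to choose $\psi$ so that the newcomer surely prefers $\kappa_{n+1}$. Its profit under $\kappa_{n+1}$ is then positive.

\emph{Case $\kappa_{n+1}=\R$.} Take $\psi=0$. As $\rho\to0$, the newcomer's profit per unit of effective QoS tends to $\max_s s[H(\sigma^\circ)-H(s)]>0$ under either mechanism. Since $V_\R>V_\T$, it surely prefers $\R$ for small $\rho$.

\emph{Case $\kappa_{n+1}=\T$.} Fix a small $\rho$. Let $J$ be the set of $\psi\in[0,\tm)$ for which all $n+1$ MNOs coexist when the newcomer uses $\R$. This set is relatively open and contains $0$. It omits values near $\tm$, because the newcomer needs $\psi<\sigma_n$. Let $\psi^\circ>0$ be the least value outside $J$, and give the newcomer this ratio. Under $\R$ it earns zero at every price equilibrium.

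Let $m$ be a limit of the coexistence equilibria as $\psi\uparrow\psi^\circ$. It is a price equilibrium at $\psi^\circ$, so the newcomer's interval shrinks to a point, and by Lemma~\ref{lem:markup}(c) its markup tends to zero. Thus, at $m$, the threshold and the lowest subscriber of MNO-$n$ both equal $\psi^\circ$. The equalities $m_i=G_i$ for $i\le n$ pass to the limit.

Now let the newcomer use $\T$, which increases $\Delta_n$. Suppose that it has zero share at some price equilibrium $m'$. Then $\sigma_n'\le\psi^\circ$, since otherwise it could enter profitably. So $m_n'\le m_n$. The largest-cut argument applied to the incumbents gives $m_i'\ge m_i$ for all $i\le n$. Hence $m_n'=m_n$, and MNO-$n$ keeps its interval. But $\Delta_n$ is strictly larger and $h(\psi^\circ)>0$, so Lemma~\ref{lem:markup}(b) and \eqref{eq:mono} give $m_n'>m_n$, a contradiction. The newcomer therefore earns a positive profit under $\T$, and surely prefers $\T$.
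\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Take the market of Section~\ref{sec:three}, and multiply all profits by $2280$. The menus are $\{1200,1260\}$, $\{300,315\}$ and $\{280,294\}$, so price equilibria exist by Lemma~\ref{lem:markup}(a).

Under $\T$, MNO-1 earns at most its monopoly profit $1200\cdot1140^2<1.56\cdot10^9$. No rival offers type $980$ more than $315(980-959)=6615$. Under $\R$, MNO-1 can therefore serve $[980,2280]$ and earn at least
\[
(1260\cdot980-6615)\cdot1300>1.59\cdot10^9 .
\]
So its switch from $\T$ to $\R$ is surely profitable.

Let $\kappa_1=\R$, and define $k,\ell,\mu$ as in Table~\ref{tab}. Let $t_1$ and $t_2$ be the lowest types served by MNO-1 and MNO-2, so that $t_2=\sigma_2+k(\sigma_2-\sigma_3)$. The conditions of Lemma~\ref{lem:markup}(c) for MNOs 1, 2 and 3 are
\[
t_1=\frac{2280-\ell\sigma_2}{2},\qquad t_1-t_2=(1+k+\ell)\mu,\qquad \sigma_3-959=\sigma_2-\sigma_3=\frac{\mu+1}{2}.
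\]
Solving them gives
\[
\mu=\frac{360-960\ell-k}{4+3k+3\ell},\qquad W_2=q_2(1+k+\ell)\mu^2,\qquad W_3=\frac{q_3(1+k)(\mu+1)^2}{4}.
\]
These are the entries of Table~\ref{tab}. In each row $\mu>0$, so all shares are positive. By Lemmas~\ref{lem:markup}(c) and~\ref{lem:comp}(a), each row is the unique price equilibrium. The table therefore exhibits a surely profitable switch at each of the four profiles.

For $N>3$, add newcomers with sufficiently small QoS one at a time. At every profile, one of the first three MNOs still has a surely profitable switch.
\end{proof}

\section{The Two Distribution Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:ifr}]
Suppose that a price equilibrium exists. The stronger MNO can always earn a positive profit, so its threshold is positive. The weaker MNO can then also earn a positive profit. Hence $0<\sigma<t<1$, in the notation of Appendix~\ref{app:duo}.

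If $t\ne1/2$, the stronger MNO's first-order condition \eqref{eq:E1} gives $M(t)=t+k\sigma$. For $t>1/2$ this is impossible, as $M(t)=1-t<t$. For $t<1/2$, condition \eqref{eq:E2} gives $(2+k)\sigma=t$. Then $t+k\sigma<2t<3/2-t=M(t)$, which is again impossible.

If $t=1/2$, let $D$ be the weaker MNO's share. Ruling out a small increase of $\sigma$ requires $D\le\frac23(1+k)\sigma$. Ruling out a small decrease requires $D\ge\frac23(1+2k)\sigma$. These conditions are incompatible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The density is concave on its support and hence log-concave. We have $M(t)=26-t$ for $t\le12$ and $M(t)=(40-t)/2$ for $t\ge12$. At $k=1$ and $\psi_2=3$, equations \eqref{eq:E1} and \eqref{eq:E2} hold with $\sigma=6$ and $t=12$. This coexistence equilibrium persists for nearby parameters.

Keep $k=1$. If $t\le12$, then \eqref{eq:E1} gives $\sigma\ge6$, and \eqref{eq:E2} with \eqref{eq:mono} gives $\psi_2\ge3$. Likewise $t\ge12$ implies $\psi_2\le3$. So $t>12$ for $\psi_2$ slightly below $3$, and $t<12$ for $\psi_2$ slightly above $3$.

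For fixed $q_1$, the profit of MNO-2 is $W_2=q_1\frac{k}{1+k}(\sigma-\psi_2)[H(t)-H(\sigma)]$. Let dots denote derivatives in $k$ at $k=1$. Differentiating \eqref{eq:E1} and \eqref{eq:E2}, and letting $\psi_2\to3$ from either side, gives
\[
(1-M')\dot t+\dot\sigma=-4,\qquad 3\dot\sigma-\Big(1-\frac{3h'}{h}\Big)\dot t=-3,\qquad \frac{\dot W_2}{W_2}=\frac12+\frac{\dot t+\dot\sigma}{6}.
\]
Here $M'$ and $h'/h$ are one-sided values at $t=12$. The linear system is nonsingular on both sides, so the implicit function theorem justifies the differentiation.

As $\psi_2\uparrow3$, we have $M'=-1/2$ and $h'/h=-1/28$. Then $\dot t=-252/157$, $\dot\sigma=-250/157$ and $\dot W_2/W_2=-31/942<0$. As $\psi_2\downarrow3$, we have $M'=-1$ and $h'=0$. Then $\dot t=-9/7$, $\dot\sigma=-10/7$ and $\dot W_2/W_2=1/21>0$.

Fix $\psi'<3<\psi''$ close enough to $3$ that these signs hold, and then take $\lambda$ close to $1$. The MNOs coexist at all four profiles, and by $(*)$ rollover is strictly dominant for MNO-1. Against $\R$, a switch of MNO-2 from $\R$ to $\T$ lowers $k$ slightly from $1$. It is strictly profitable at $\psi'$ and strictly unprofitable at $\psi''$.
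\end{proof}

\end{document}
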